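\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{subcaption}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\up}[1]{^{(#1)}}

\title{A Short Proof That ReLU Architectures of Width at Least Two\\ Have Identifiable Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grillo and Mont\'ufar proved that if all layers of a ReLU architecture, except possibly the output, have width at least two, then on a nonempty open set the parameters are determined by the function they compute, up to permutation and positive scaling.
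We give a short proof of this theorem.
The parameters are perturbations of one explicit network, which repeats the same affine map of the plane from layer to layer.
Two realizations of a function are compared near finitely many points, where a parity argument matches their neurons and a linear identity matches their weights.
The proof needs neither polyhedral complexes nor a reverse-engineering theorem, and its only non-elementary input is basic semialgebraic geometry.
The formula for the functional dimension follows.
\end{abstract}

\section{Introduction}

A network architecture comes with a \emph{realization map} $\theta\mapsto f_\theta$ from weights and biases to functions.
For the ReLU activation this map always loses some information, because the neurons of a hidden layer can be reordered and each of them can be rescaled by a positive factor.
A parameter is \emph{identifiable} if nothing else is lost, that is, if every parameter with the same function arises from it by these \emph{trivial symmetries}.
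An open set of identifiable parameters also determines the \emph{functional dimension} of the architecture, which counts the degrees of freedom of the functions it computes.

After partial results of \citet{PL20} and \citet{GLR23}, \citet[Theorem~4.13]{GM26} showed that such an open set exists as soon as the input layer and all hidden layers have width at least two.
Their proof develops a theory of weighted polyhedral complexes.
It shows that the complex of breakpoints is the same for all generic realizations of a function, classifies the ridges of this complex, and assembles its facets into a dependency graph.
With these tools, the hypotheses of the reverse-engineering theorem of \citet{RK20} are transferred from one realization to another.
Parameters satisfying the hypotheses are then built by an induction over nested polytopes.
This suggests a question:
\begin{quote}
\emph{How much of the geometry of a ReLU network is needed to identify its parameters?}
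\end{quote}

We show that it suffices to look near one point for each pair of neurons in adjacent layers, and that a network with suitable points can be written down in closed form.

\subsection{Our Contributions}

The result we prove, Theorem~\ref{thm:main}, is that of Grillo and Mont\'ufar at full strength: the depth and the output dimension are arbitrary, and uniqueness holds among \emph{all} parameters of the architecture.
What is new is the proof.

\begin{enumerate}
\item \textbf{Matching Neurons by Parity:}
In Section~\ref{sec:criterion}, we compare two generic realizations directly.
On a small loop around a point where two neurons of the first one vanish, every neuron of the second one switches an even number of times.
Together with the fact that a hyperplane belongs to at most one neuron, this replaces the breakpoint complex, the classification of ridges and the dependency graph.
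No zero set has to be followed through the input space or shown to be connected.

\item \textbf{Weights and Signs from One Identity:}
Equation~\eqref{eq:recurrence} leads to the weights, biases and orientations in all layers, including the output layer.
It replaces the appeal to the reverse-engineering theorem.

\item \textbf{An Explicit Network:}
In Section~\ref{sec:existence}, the inductive construction is replaced by the single map $\psi(p,q)=(2p+q-2,\;5-2p-2q)$.
The verification works at every depth because $\psi\circ\psi$ is a dilation.
\end{enumerate}

\subsection{Related Work}

\paragraph{Identifiability of ReLU Networks}
\citet{PL20} treat architectures of non-increasing widths, and \citet{GLR23} treat those with no layer narrower than the input.
As explained by \citet[Appendix~A]{GM26}, both results give uniqueness within a restricted class of parameters.
Other sufficient conditions are due to \citet{BBM23} and, for local identifiability, to \citet{SG22}.
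Fibers of the realization map are described by \citet{Ram26} for one hidden layer and by \citet{GGM26} for generic bottleneck networks with two hidden layers.
The functional dimension and its upper bound are studied by \citet{GLMW25}.

\paragraph{Ideas Taken from Earlier Work}
We keep the overall plan of \citet{GM26}, which is to prove uniqueness among generic parameters and then to exclude the others by counting dimensions.
From the same paper come the activation patterns $I_k$ of Section~\ref{sec:crossings}, which are those of their oriented slab layers, and the use of $[-t]_+=[t]_+-t$ together with genericity to exclude sign changes.
That layer order and weights can be read from the way one zero set bends at another is the idea of \citet{RK20}.
Transparency, and the use of chains of bends to fix the layers, go back to \citet{PL20}.
Our two genericity conditions are variants of known ones: path polynomials distinguish activation patterns \citep{HR19,GLR23}, and generic biases put zero sets in general position \citep{HR19,Mas22}.
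The cubical structure of activation patterns behind our parity argument is studied by \citet{Mas22}.
Finally, the lines in our construction are positive-axis hyperplanes in the sense of \citet{GLR23}.
No result of these papers is used without proof.

\section{Preliminaries}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, with $[0]=\emptyset$, and apply $[t]_+=\max\{t,0\}$ to vectors entrywise.
The symmetric difference of sets is denoted by $\sd$, and $S+v$ stands for $S\cup\{v\}$.

\paragraph{ReLU Networks}
Throughout, we fix an architecture $(n_0,\dots,n_{L+1})$ with
\[
n_0,\dots,n_L\ge2\qquad\text{and}\qquad n_{L+1}\ge1,
\]
and put $d=n_0$.
We assume $L\ge1$, since an affine map determines its coefficients.
A parameter $\theta$ consists of matrices $W\up\ell\in\R^{n_\ell\times n_{\ell-1}}$ and vectors $b\up\ell\in\R^{n_\ell}$ for $\ell\in[L+1]$.
It defines functions of $x\in\R^d$ by
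\[
z\up1=W\up1x+b\up1,\qquad z\up{\ell+1}=W\up{\ell+1}[z\up\ell]_++b\up{\ell+1},\qquad f_\theta=z\up{L+1}.
\]
A \emph{neuron} is a pair $v=(j,\ell)$ with $\ell\in[L+1]$ and $j\in[n_\ell]$.
It is \emph{hidden} if $\ell\le L$, and an \emph{output} otherwise.
Its \emph{incoming vector} consists of the $j$-th row of $W\up\ell$ and the bias $b\up\ell_j$, and its \emph{preactivation} is $z^\theta_v=z\up\ell_j$.
We say that $v$ is \emph{active}, \emph{vanishes}, or is \emph{negative} at $x$ if $z_v^\theta(x)$ is positive, zero, or negative, respectively.
The parameter space is $\Theta=\R^P$, and $N=n_1+\dots+n_L$ is the number of hidden neurons.

\paragraph{Patterns, Forms and Regions}
A \emph{pattern} is a set $S$ of hidden neurons.
It is \emph{transparent} if it meets every hidden layer.
Replace the ReLU by the identity at the neurons of $S$ and by zero at all other hidden neurons.
Then $f_\theta$ becomes an affine map $f_{\theta,S}$, and $z_v^\theta$ becomes an affine function $z^\theta_{v,S}$, which we call a \emph{form} of $v$.
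This form depends only on the part of $S$ in the layers before $v$.
It agrees with $z_v^\theta$ at every point where, in those layers, the preactivations are $\ge0$ on $S$ and $\le0$ off $S$.
The \emph{region} $R_\theta(S)$ is the open set where the neurons of $S$ are active and all other hidden neurons are negative.
We drop the superscript $\theta$ when no confusion can arise.

\paragraph{Semialgebraic Geometry}
We use the following textbook facts \citep[Chapters~2 and~4]{vdD98}.
\begin{enumerate}
\item[(S1)] A set defined from semialgebraic sets by Boolean operations and quantifiers over $\R$ is semialgebraic.
\item[(S2)] A semialgebraic subset of $\R^P$ has dimension less than $P$ if and only if its interior is empty, and then it is nowhere dense.
The dimension of a finite union is the largest dimension of its members.
\item[(S3)] Let $E\to B$ be a semialgebraic surjection.
If all its fibers have dimension at most $k$, then $\dim E\le\dim B+k$.
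If all have dimension at least $k$, then $\dim E\ge\dim B+k$.
Here $\dim\emptyset=-\infty$.
\end{enumerate}
Since $(\theta,x)\mapsto f_\theta(x)$ is semialgebraic, so is the relation $f_\theta=f_\eta$, by (S1).

\paragraph{Symmetries and Identifiability}
We write $\eta\sim\theta$ if $\eta$ arises from $\theta$ by permuting neurons within hidden layers and by \emph{rescalings}.
A rescaling multiplies the incoming vector of a hidden neuron by some $\lambda>0$ and divides its outgoing weights by $\lambda$.
We call $\theta$ \emph{identifiable} if every $\eta\in\Theta$ with $f_\eta=f_\theta$ satisfies $\eta\sim\theta$.
An equivalence class is a finite union of orbits of the rescaling group $\R_{>0}^N$, so its dimension is at most $N$.
The dimension equals $N$ if no hidden neuron has incoming vector zero, because the $N$ factors can then be read off from the rescaled parameter, one layer after the other.

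\section{A Local Criterion for Identifiability}
\label{sec:criterion}

This section gives a condition on finitely many points under which a generic parameter is the only generic realization of its function, up to trivial symmetries.
After defining genericity, we match the regions of two realizations, then their neurons, and finally their weights.

\subsection{Generic Parameters}

The following notion differs from the one of \citet{GM26}.
It is only a tool and does not appear in the main theorem.

\begin{definition}
A parameter is \emph{generic} if it has the following two properties.
\begin{enumerate}
\item[(G1)] Let $v$ be a neuron in layer $\ell\ge2$, and let $S\ne T$ be sets of neurons from layers $1,\dots,\ell-1$ such that $S$ meets each of these layers.
Then $\nabla z_{v,S}\ne\nabla z_{v,T}$.
\item[(G2)] If forms $z_{v_1,S_1},\dots,z_{v_k,S_k}$ of distinct neurons $v_1,\dots,v_k$ have a common zero, then their gradients are linearly independent.
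\end{enumerate}
We denote the set of nongeneric parameters by $Z$.
\end{definition}

Taking $T=\emptyset$ in (G1) shows that the form $z_{v,S}$ considered there is not constant.
In particular, every neuron of a generic parameter has a nonzero incoming weight.
Taking $k=1$ in (G2) shows that the zero set of every form is a hyperplane or empty.
Hence the union of the regions of a generic parameter is dense in $\R^d$.

\begin{lemma}
\label{lem:generic}
The set $Z$ is semialgebraic, is a union of equivalence classes, and has dimension less than $P$.
\end{lemma}

\begin{proof}
The first claim follows from (S1).
The second holds because a permutation relabels the forms, and a rescaling multiplies the forms of one neuron by $\lambda$ and fixes all others.
By (S2), it remains to show that $Z$ has measure zero.

For (G1), consider the paths from the first input coordinate to $v$ whose intermediate neurons lie in $S$.
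The derivative $\partial z_{v,S}/\partial x_1$ is the sum, over these paths, of the product of the weights on the path, and different paths give different monomials.
Since $S$ meets every layer before $v$, these paths exist and visit all of $S$.
A set $T$ with the same paths also meets every layer before $v$, and therefore equals $S$.
So each instance of (G1) holds outside the zero set of a nonzero polynomial.

For (G2), fix all weights, which fixes all gradients.
Suppose that $\sum_ic_i\nabla z_{v_i,S_i}=0$ is a nontrivial relation.
If the forms have a common zero, then $\sum_ic_iz_{v_i,S_i}(0)=0$, which is a linear equation in the biases.
Among the $v_i$ with $c_i\ne0$, take one in the deepest layer.
Its bias has coefficient $c_i$, so the equation is nontrivial.
Thus (G2) holds for all biases outside finitely many hyperplanes, and Fubini's theorem applies.
\end{proof}

\subsection{Walls and Their Owners}

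For the rest of Section~\ref{sec:criterion}, let $\theta$ and $\eta$ be generic parameters with $f_\theta=f_\eta$.
Preactivations, forms and signs refer to $\theta$ unless $\eta$ is indicated.

\begin{lemma}
\label{lem:regions}
Let $S$ be transparent with $R_\theta(S)\ne\emptyset$.
Then there is a unique pattern $S'$ with $f_{\eta,S'}=f_{\theta,S}$, and $\overline{R_\theta(S)}\subseteq\overline{R_\eta(S')}$.
\end{lemma}

\begin{proof}
By (G1) for $\theta$, the map $f_{\theta,S}$ is not constant.
So any pattern $T$ with $f_{\eta,T}=f_{\theta,S}$ is transparent, and by (G1) for $\eta$ there is at most one.
The pattern of every region of $\eta$ that meets $R_\theta(S)$ has this property, and these regions cover a dense subset of $R_\theta(S)$.
\end{proof}

\begin{definition}
A \emph{wall point} of a hidden neuron $v$ is a point at which $v$ is the only vanishing hidden neuron and the pattern $S$ of active hidden neurons is transparent.
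Its \emph{hyperplane} is $\{z_{v,S}=0\}$.
A neuron $s$ of $\eta$ \emph{owns} a hyperplane if that hyperplane is the zero set of some form $z^\eta_{s,T}$.
\end{definition}

By (G2), \emph{a hyperplane has at most one owner}.
This will let us compare wall points that are far apart.

\begin{lemma}
\label{lem:walls}
Let $x$ be a wall point of $v$ with pattern $S$ and hyperplane $H$.
Then $S'\sd(S+v)'$ consists of a single neuron $s$.
Moreover, $z^\eta_s$ vanishes on $H$ near $x$, and $H=\{z^\eta_{s,S'}=0\}$.
In particular, $s$ owns $H$.
\end{lemma}

\begin{proof}
Near $x$, the two sides of $H$ lie in $R_\theta(S)$ and $R_\theta(S+v)$.
By (G1) we have $f_{\theta,S}\ne f_{\theta,S+v}$, so there is some $s\in S'\sd(S+v)'$.
By Lemma~\ref{lem:regions}, near $x$ the function $z_s^\eta$ is nonnegative on one side of $H$ and nonpositive on the other, so it vanishes on $H$.
There it agrees with $z^\eta_{s,S'}$, again by Lemma~\ref{lem:regions}, so this form has zero set $H$.
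Since $H$ has at most one owner, $s$ is unique.
\end{proof}

\subsection{Crossings}
\label{sec:crossings}

Let $h_v$ be the form of $v$ for the pattern consisting of all hidden neurons.
For a hidden layer $\ell$, put
\[
I_k=[k]\sd\{n_\ell\},\qquad k=0,\dots,n_\ell .
\]
Thus $I_{k-1}$ and $I_k$ differ exactly in the element $k$, and $I_{n_\ell-1}=[n_\ell]$.
Let $O_{\ell,k}$ be the open set where all neurons before layer $\ell$ are active, the neurons of layer $\ell$ indexed by $I_k$ are active, and the others in layer $\ell$ are negative.
If $v$ lies in layer $\ell+1$ and has incoming vector $(w,b)$, then on $O_{\ell,k}$ its preactivation is the form
\[
g_{v,k}=b+\sum_{r\in I_k}w_r\,h_{(r,\ell)} .
\]
Note that $g_{v,n_\ell-1}=h_v$.

\begin{definition}
Let $\ell\in[L]$.
A point $x$ is a \emph{crossing} of $u=(i,\ell)$ and $v=(j,\ell+1)$ if the following hold at $x$.
\begin{enumerate}
\item[(C1)] The neurons $u$ and $v$ vanish, and no other neuron does.
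\item[(C2)] All neurons before layer $\ell$ are active, the active neurons of layer $\ell$ are those indexed by $I_{i-1}\cap I_i$, and every hidden layer has an active neuron.
\end{enumerate}
A parameter is \emph{fully crossed} if every such pair $u,v$ has a crossing.
\end{definition}

\begin{lemma}
\label{lem:matching}
Suppose that $\theta$ is fully crossed.
Then all sets $O_{\ell,k}$ are nonempty, and for every hidden neuron $v$:
\begin{enumerate}
\item The set $\{h_v=0\}$ is a hyperplane with an owner $v'$, which lies in the same layer as $v$.
\item If $v$ lies in layer $\ell+1\ge2$, then for every $k$ the function $z^\eta_{v'}$ vanishes on a nonempty relatively open subset of $\{g_{v,k}=0\}\cap O_{\ell,k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x$ be a crossing of $u=(i,\ell)$ and a neuron $v$ in layer $\ell+1$ with incoming vector $(w,b)$, and let $S$ be the pattern of active hidden neurons at $x$.
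Near $x$, all other neurons keep their signs, and
\[
z_u=h_u,\qquad z_v=z_{v,S}+w_i[h_u]_+ .
\]
Here $w_i\ne0$ by (G1), and $h_u$ and $z_{v,S}$ have independent gradients by (G2).
Hence all nine sign combinations of $(z_u,z_v)$ occur arbitrarily close to $x$.
In particular, $O_{\ell,i-1}$ and $O_{\ell,i}$ are nonempty, and $u$ has a wall point with hyperplane $\{h_u=0\}$.
By Lemma~\ref{lem:walls}, this hyperplane is owned by a hidden neuron $u'$.

Now let $v$ be hidden; see Figure~\ref{fig:crossing}.
Then the regions of $S$, $S+u$, $S+u+v$ and $S+v$ surround $x$, and there is a wall point between any two consecutive ones.
The two wall points of $u$ both have hyperplane $\{h_u=0\}$.
The two wall points of $v$ have hyperplanes $\{z_{v,S}=0\}$ and $\{z_{v,S+u}=0\}$, with owners $s_0$ and $s_1$, say.
Going once around, we return to the same pattern of $\eta$, so Lemma~\ref{lem:walls} gives
\[
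\{u'\}\sd\{s_1\}\sd\{u'\}\sd\{s_0\}=\emptyset,\qquad\text{that is,}\qquad s_0=s_1=:s .
\]
The two hyperplanes of $v$ are different, because $z_{v,S+u}=z_{v,S}+w_ih_u$.
They are the zero sets of $z^\eta_{s,S'}$ and $z^\eta_{s,(S+u)'}$, whose patterns differ only in $u'$.
Therefore $u'$ lies in an earlier layer than $s$.

The forms $z_{v,S}$ and $z_{v,S+u}$ are $g_{v,i-1}$ and $g_{v,i}$ in some order.
Letting $i$ run through $[n_\ell]$, we see that all hyperplanes $\{g_{v,k}=0\}$ have the same owner.
One of them is $\{h_v=0\}$, so this owner is $v'$.
The second assertion now follows from Lemma~\ref{lem:walls}, applied at the above wall points of $v$.

We have also shown that $u'$ lies in an earlier layer than $v'$ whenever $u$ and $v$ lie in consecutive hidden layers.
Every hidden neuron belongs to a sequence $v_1,\dots,v_L$ with $v_\ell$ in layer $\ell$.
The layers of $v_1',\dots,v_L'$ increase strictly within $[L]$, so $v'_\ell$ lies in layer $\ell$.
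\end{proof}

\begin{figure}[t]
\centering
\begin{subfigure}[t]{0.47\textwidth}
\centering
\begin{tikzpicture}
\footnotesize
\draw[thick] (0,-1.7) node[below]{$u'$} -- (0,1.7) node[above]{$u'$};
\draw[thick,red!70!black] (-2.2,0) node[left]{$s_0$} -- (0,0) -- (2.2,-0.8) node[right]{$s_1$};
\fill (0,0) circle (1.6pt) node[above right]{$x$};
\node at (-1.1,-0.9) {$S$};
\node at (1,-1.2) {$S+u$};
\node at (1.2,0.9) {$S+u+v$};
\node at (-1.1,0.9) {$S+v$};
\end{tikzpicture}
\caption{A crossing of $u$ (black) and $v$ (red). Regions are labeled by their patterns for $\theta$, and walls by the neuron of $\eta$ that switches there.}
\label{fig:crossing}
\end{subfigure}\hfill
\begin{subfigure}[t]{0.47\textwidth}
\centering
\begin{tikzpicture}
\footnotesize
\fill[gray!20] (0.5,0.5) rectangle (3.1,3.1);
\draw[thick] (-0.8,0) -- (3.1,0) node[right]{$p$};
\draw[thick] (0,-0.7) -- (0,3.1) node[above]{$q$};
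\draw[thick] (0.25,-0.7) -- (0.25,3.1);
\draw[thick,red!70!black] (-0.8,2) -- (0,2) -- (1,0) -- (1,-0.7);
\draw[thick,red!70!black] (-0.8,2.5) -- (0,2.5) -- (2.5,0) -- (2.5,-0.7);
\foreach \x/\y in {0/2,0.25/1.5,1/0,0/2.5,0.25/2.25,2.5/0} {\fill (\x,\y) circle (1.6pt);}
\node at (2.2,2.4) {$\psi^{-2}(Q)$};
\end{tikzpicture}
\caption{Zero sets of layer $\ell$ (black, width three) and layer $\ell+1$ (red, width two) of the network $\theta^*$, in the coordinates $y\up\ell=(p,q)$.}
\label{fig:construction}
\end{subfigure}
\caption{The parity argument and the explicit construction.}
\end{figure}

\subsection{Uniqueness Among Generic Parameters}

\begin{theorem}
\label{thm:criterion}
Let $\theta$ and $\eta$ be generic with $f_\theta=f_\eta$.
If $\theta$ is fully crossed, then $\eta\sim\theta$.
\end{theorem}

\begin{proof}
Put $v'=v$ for outputs $v$.
We prove the following statement by induction on $\ell\in[L+1]$.
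\begin{quote}
After applying trivial symmetries to $\eta$, the two parameters agree in all layers before $\ell$, and for each $v$ in layer $\ell$ the incoming vector of $v'$ in $\eta$ is a nonzero multiple of that of $v$ in $\theta$.
\end{quote}
For $\ell=1$ this holds because the affine functions $z_v$ and $z^\eta_{v'}$ have the same zero hyperplane.

Assume the statement for some $\ell\le L$.
If two neurons of layer $\ell$ satisfy $u_1'=u_2'$, then $h_{u_1}$ and $h_{u_2}$ are proportional and define the same hyperplane, so $u_1=u_2$ by (G2).
We may therefore permute and rescale layer $\ell$ of $\eta$ so that $u'=u$ throughout this layer and all multiples are $\pm1$.
Let $J\subseteq[n_\ell]$ index the neurons with multiple $-1$, and abbreviate $h_r=h_{(r,\ell)}$.

Fix $v$ in layer $\ell+1$, and write $g_k=g_{v,k}$.
Let $(w,b)$ be the incoming vector of $v$ in $\theta$, and $(w',b')$ that of $v'$ in $\eta$.
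Since $[-t]_+=[t]_+-t$, the function $z^\eta_{v'}$ agrees on $O_{\ell,k}$ with the affine function
\[
g'_k=\beta+\sum_{r\in I_k}w'_rh_r,\qquad\text{where}\quad\beta=b'-\sum_{r\in J}w'_rh_r .
\]
We have $g'_k=c_kg_k$ for some $c_k\in\R$.
For hidden $v$ this follows from Lemma~\ref{lem:matching}, and for an output it holds with $c_k=1$ because $f_\eta=f_\theta$.
Also $c_k\ne0$, since by (G2) the function $z^\eta_{v'}$ does not vanish on an open set.
Subtracting the equations for $k$ and $k-1$ gives
\begin{equation}
\label{eq:recurrence}
(w'_k-c_kw_k)\,h_k=\pm(c_k-c_{k-1})\,g_{k-1},\qquad k\in[n_\ell].
\end{equation}
The forms $h_k$ and $g_{k-1}$ vanish at the crossing of $(k,\ell)$ and $v$, so they are linearly independent by (G2).
Hence all $c_k$ have a common value $c$, and $w'=cw$.
The equation $g_0'=cg_0$ now reads $\beta=cb$, so $\sum_{r\in J}w_rh_r$ is constant.
By (G1), applied to the pattern consisting of all layers before $\ell$ and the neurons indexed by $J$, this forces $J=\emptyset$.
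Thus the parameters agree in layer $\ell$, and $(w',b')=c\,(w,b)$.
This completes the induction.
In the output layer $c=1$, so the two parameters agree there as well.
\end{proof}

\section{Existence of Identifiable Parameters}
\label{sec:existence}

It remains to find fully crossed parameters and to exclude nongeneric realizations of their functions.
We do the first by perturbing an explicit network and the second by counting dimensions.

\subsection{The Explicit Construction}

Let $Q=[0,\infty)^2$, and define
\[
\psi(p,q)=(p',q')=(2p+q-2,\;5-2p-2q).
\]
Substitution gives
\begin{equation}
\label{eq:psi}
\psi(\psi(p,q))=(2p-1,\;2q-1),\qquad\text{and in particular}\qquad 2p'+q'=2p+1\ge1\quad\text{on }Q .
\end{equation}
Fix numbers $0=\varepsilon_1<\varepsilon_2<\dots<\frac12$, and let $\varphi_n(p,q)=(p-\varepsilon_1,\dots,p-\varepsilon_{n-1},\,q)\in\R^n$.
Let $\theta^*$ be the parameter given by
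\[
z\up\ell=\varphi_{n_\ell}(y\up\ell),\qquad
y\up1=(x_1,x_2),\qquad
y\up{\ell+1}=\psi\bigl([z\up\ell_1]_+,\,[z\up\ell_{n_\ell}]_+\bigr).
\]
Since hidden layers have width at least two, their first and last preactivations are the two entries of $y\up\ell$.
Thus $y\up{\ell+1}=\psi([y\up\ell]_+)$.
See Figure~\ref{fig:construction}.

\begin{prop}
\label{prop:construction}
There is an open ball $V$ around $\theta^*$ in which every generic parameter is fully crossed.
\end{prop}

\begin{proof}
There are finitely many pairs $u=(i,\ell)$, $v=(j,\ell+1)$, so it suffices to treat one.

\paragraph{A point for $\theta^*$}
The $j$-th entry of $\varphi_{n_{\ell+1}}\circ\psi$ vanishes on the line $2p+q=2+\varepsilon_j$ if $j<n_{\ell+1}$, and on the line $p+q=\frac52$ if $j=n_{\ell+1}$.
This line meets $Q$ in a segment from the positive $q$-axis to a point $(p_0,0)$ with $p_0\ge1$.
Let $y$ be the point of the segment with $p=\varepsilon_i$ if $i<n_\ell$, and with $q=0$ if $i=n_\ell$.
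Then the $i$-th entry of $\varphi_{n_\ell}(y)$ is zero, the entries indexed by $I_{i-1}\cap I_i\ne\emptyset$ are positive, and the others are negative.
The point $\psi(y)=(p',q')$ also lies in $Q$, because $2p'+q'\ge1$ and either $p'=\varepsilon_j\in[0,\frac12)$ or $q'=0$.

By \eqref{eq:psi}, the map $\psi$ is invertible and $\psi^{-2}(Q)=[\frac12,\infty)^2\subseteq Q$.
Applying $\psi^{-2}$ repeatedly to $y$ and to $\psi(y)$ gives
\[
\psi^{-m}(y)\in[\tfrac12,\infty)^2\qquad\text{for all }m\ge1 .
\]
At the input $x^*=(\psi^{1-\ell}(y),0,\dots,0)$ we therefore have $y\up k=\psi^{k-\ell}(y)$ for $k\le\ell+1$.
So all neurons before layer $\ell$ are active at $x^*$, layer $\ell$ has the signs just listed, and $u$ and $v$ vanish.
In each later hidden layer the first or the last neuron is active, by the inequality in \eqref{eq:psi}.

\paragraph{Perturbation}
Let $g$ be the one of $g_{v,i-1}$ and $g_{v,i}$ whose index set contains $i$.
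This index set also contains $1$ and $n_\ell$.
So for $\theta^*$, the forms $h_u$ and $g$ are the $i$-th entry of $\varphi_{n_\ell}$ and the $j$-th entry of $\varphi_{n_{\ell+1}}\circ\psi$, composed with the affine surjection $x\mapsto\psi^{\ell-1}(x_1,x_2)$.
The first of these entries depends on just one of $p,q$, and the second on both.
Hence $h_u$ and $g$ have independent gradients, and both vanish at $x^*$.

It follows that for $\theta$ close to $\theta^*$, the affine subspace $A=\{h_u=g=0\}$ passes close to $x^*$.
All strict signs found above persist for $(\theta,x)$ near $(\theta^*,x^*)$.
So on a nonempty relatively open subset of $A$, we have $z_u=h_u=0$ and $z_v=g=0$, and (C2) holds.
If $\theta$ is generic, then by (G2) no form of a third neuron vanishes on all of $A$.
Removing the zero sets of these finitely many forms leaves a point that also satisfies (C1).
\end{proof}

\subsection{Identifiability and Functional Dimension}

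\begin{theorem}[{\citealp[Theorem~4.13]{GM26}}]
\label{thm:main}
Every architecture $(n_0,\dots,n_{L+1})$ with $n_0,\dots,n_L\ge2$ has a nonempty open set $U\subseteq\Theta$ of identifiable parameters.
\end{theorem}

\begin{proof}
Let $V$ be the ball of Proposition~\ref{prop:construction}.
Consider the semialgebraic set
\[
E=\{(\theta,\eta)\in(V\setminus Z)\times Z \mid f_\theta=f_\eta\}
\]
and its projection $B$ to the first factor.
By Theorem~\ref{thm:criterion}, every parameter in $V\setminus(Z\cup B)$ is identifiable.

By the same theorem, the fiber of $E$ over any $\eta$ lies in one equivalence class, so its dimension is at most $N$.
On the other hand, let $\theta\in B$, and take $\eta$ in the fiber over $\theta$.
If a hidden neuron of $\eta$ has incoming vector zero, change its bias to $-1$.
This preserves $f_\eta$, and $\eta$ stays nongeneric because the incoming weights of that neuron are still zero.
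After these changes, the class of $\eta$ has dimension $N$, and it lies in the fiber over $\theta$ by Lemma~\ref{lem:generic}.
Applying (S3) to both projections, we obtain
\[
\dim B+N\;\le\;\dim E\;\le\;\dim Z+N\;<\;P+N .
\]
By (S2), the set $Z\cup B$ is nowhere dense.
Hence $U=V\setminus\overline{Z\cup B}$ is open and dense in $V$.
\end{proof}

The \emph{functional dimension} of the architecture is the largest rank of the Jacobian of $\Phi_X(\theta)=(f_\theta(x))_{x\in X}$.
Here $X\subseteq\R^d$ ranges over nonempty finite sets, and $\theta$ over the parameters for which no hidden neuron vanishes at a point of $X$, so that $\Phi_X$ is polynomial near $\theta$.

\begin{cor}[{\citealp[Theorem~4.11]{GM26}}]
If $n_0,\dots,n_L\ge2$, then the functional dimension is
$P-N=\sum_{\ell=1}^{L+1}n_\ell n_{\ell-1}+n_{L+1}$.
\end{cor}

\begin{proof}
If no hidden neuron vanishes on $X$, then none has incoming vector zero.
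The rescaling group then acts freely, and the kernel of the Jacobian contains the $N$-dimensional tangent space of the orbit.
This gives the upper bound.

For the lower bound, let $U$ be the set constructed above, and choose $\theta\in U$ with the largest number of nonempty regions.
Let $X$ consist of $d+1$ affinely independent points from each of them.
For $\eta$ in a small ball $U'\subseteq U$ around $\theta$, these points keep their patterns, and by maximality $\eta$ has no further nonempty regions.
So $\Phi_X(\eta)$ determines all affine pieces of $f_\eta$.
Only finitely many continuous functions can be assembled from a given finite set of affine maps.
Indeed, these maps take pairwise different values outside a finite union of hyperplanes, so such a function agrees with a single one of them on each chamber.
Since the parameters in $U'$ are identifiable, each fiber of the polynomial map $\Phi_X|_{U'}$ lies in finitely many equivalence classes and has dimension at most $N$.
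At a point of $U'$ where the rank $r$ is largest, the constant rank theorem gives a fiber of dimension at least $P-r$.
Hence $r\ge P-N$.
\end{proof}

\section{Open Questions}

\begin{enumerate}
\item \textbf{The Exceptional Set:}
The dimension count shows that the set $B$ in the proof of Theorem~\ref{thm:main} is small, but does not describe it.
Is it empty when $V$ is small enough?
If so, (G1) and (G2) would certify identifiability near $\theta^*$.

\item \textbf{Layers of Width One:}
A crossing of a generic parameter requires two independent gradients and a second neuron in the layer of $u$.
The argument therefore does not reach input or hidden layers of width one, which are the subject of Conjecture~1 of \citet{GM26}.
\end{enumerate}

\end{document}
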